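# A Short Proof of the Performance Guarantee for Bilinear Causal Representation in Offline Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Lin et al. bound the suboptimality of BECAUSE, an offline method that fits a sparse bilinear world model and plans pessimistically in it. Their analysis tries to recover the core matrix entry by entry. We observe that the planner needs only accurate fitted values, and we obtain both branches of the bound from this in about a page. The proof uses no hard-thresholding iteration and no restricted eigenvalue condition. The printed statement needs a qualification: read literally, it is false for every learner, as a three-state example shows. We prove it under the conventions of the original analysis, including given features and a calibrated penalty, and we display the logarithms and the value scale that the printed bound omits.

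## 1 Introduction

Offline model-based reinforcement learning estimates a transition model from logged data and penalizes the state-action pairs at which the estimate is unreliable. BECAUSE [1] does this for kernels $T(s'|s,a)=\phi(s,a)^\top M\mu(s')$ with a sparse core matrix $M$. Write $k=\|M\|_0$, let $n(s,a)$ count the samples at $(s,a)$, and set

$$U=\sum_{h=1}^H\mathbb E_{\pi^*}\big[n(s_h,a_h)^{-1/2}\mid s_1=\widetilde s\big].$$

Theorem 1 of [1] asserts that, for noise level $\sigma$ and accuracy $\xi\le1$, with probability at least $1-\delta$,

$$V_1^*(\widetilde s)-V_1^\pi(\widetilde s)\lesssim\min\Big\{C_1\log(k/\xi)\sqrt{|\mathcal S|},\;C_s\sigma\sqrt k\Big\}\sqrt{\log(1/\delta)}\;U. \tag{1}$$

The argument in [1] controls $\widehat M-M$. It introduces an infinite reference dataset, compares two runs of iterative hard thresholding, and invokes a restricted eigenvalue condition that is not among the theorem's hypotheses. Its last step replaces a sum of two errors by their minimum, which is not valid.

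Recovering $M$ is unnecessary. A pair $(s,a)$ occupies $n(s,a)$ identical rows of the regression, so its squared prediction error is at most the total in-sample error divided by $n(s,a)$. This is exactly the dependence on the data that (1) requires, and in-sample error can be bounded for any design.

Our contributions are as follows.

- We give a self-contained proof of both branches, for the same $\ell_0$-penalized estimator.
- We remove the restricted eigenvalue condition, the factor $\log(k/\xi)$, and all norm bounds on $\phi$ and $M$.
- We show that the qualifications on logarithms, value scale and noise cannot be dropped, whatever the learner.

## 2 Problem Formulation

### 2.1 Preliminary: Bilinear MDP

The MDP has finite spaces $\mathcal S,\mathcal A$, horizon $H$, and known rewards $r_h\in[0,1]$. Write $(Tv)(s,a)=\sum_{s'}T(s'|s,a)v(s')$. Let $B>0$ be an upper bound on $V_h^*$ for all $h\ge2$. One can always take $B=H$. When values are probabilities of reaching a goal, as intended in [1], one can take $B=1$.

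**Assumption 1 (Core matrix).** Features $\phi(s,a)\in\mathbb R^d$ and $\mu(s')\in\mathbb R^{d'}$ are given, and $T(s'|s,a)=\phi(s,a)^\top M\mu(s')$ for an unknown $M\in\mathbb R^{d\times d'}$.

**Assumption 2 (Regularity).** The matrix $K_\mu=\sum_{s'}\mu(s')\mu(s')^\top$ is invertible. For all $v\in\mathbb R^{\mathcal S}$ and $s\in\mathcal S$,

$$\Big\|\sum_{s'}v(s')\mu(s')\Big\|_2\le C_\mu\|v\|_\infty,\qquad\|K_\mu^{-1}\mu(s)\|_2\le C_\mu'.$$

These are Assumption 2 and part of Assumption 3 of [1], where $C_\mu,C_\mu'$ are universal constants and $K_\mu$ is taken to be invertible throughout. Invertibility gives $d'\le|\mathcal S|$.

### 2.2 Offline Data and Structural Noise

The dataset is $\{(s_i,a_i,s_i')\}_{i\le n}$. As in [1, Proposition 1], the successors $s_i'\sim T(\cdot|s_i,a_i)$ are independent given the pairs $(s_i,a_i)$. We condition on these pairs, which may be arbitrary. Appendix A.2 treats rollouts.

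Put $y_i=K_\mu^{-1}\mu(s_i')$. By Assumption 1,

$$\mathbb E y_i=K_\mu^{-1}\sum_{s'}\mu(s')\mu(s')^\top M^\top\phi(s_i,a_i)=M^\top\phi(s_i,a_i).$$

The structural equations of the causal graph are therefore

$$y_i=M^\top\phi(s_i,a_i)+\epsilon_i, \tag{2}$$

with independent centered vectors $\epsilon_i$. A *noise level* is a number $\sigma>0$ such that $\mathbb E e^{t\epsilon_{ij}}\le e^{\sigma^2t^2/2}$ for all $i,j$ and real $t$. Since $|y_{ij}|\le C_\mu'$, Hoeffding's lemma shows that $C_\mu'$ is always a noise level. We may thus assume $\sigma\le C_\mu'$.

## 3 The Method and Its Guarantee

### 3.1 Learning the Core Matrix

The estimator is that of [1, Eq. (5)], with the loss summed over samples:

$$\widehat M\in\arg\min_{N\in\mathbb R^{d\times d'}}\sum_{i=1}^n\|y_i-N^\top\phi(s_i,a_i)\|_2^2+\lambda\|N\|_0. \tag{3}$$

Set $\widehat T(s'|s,a)=\phi(s,a)^\top\widehat M\mu(s')$. This need not be a probability kernel.

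The theorem in [1] leaves $\lambda$ unspecified. Let

$$L_1=\log(3dd'/\delta),\qquad L_2=\log(2d'|\mathcal S||\mathcal A|/\delta).$$

We use either of two tunings, each with a complexity $\rho$.

- **Sparse tuning:** $\lambda=8\sigma^2L_1$ and $\rho=kL_1$.
- **Dense tuning:** any $\lambda\in[0,8\sigma^2L_2/d]$, and $\rho=d'L_2$.

### 3.2 Pessimistic Planning

Given a penalty $E_\theta$, set $\widehat V_{H+1}=0$ and compute

$$\overline Q_h=\max\{0,\;r_h-E_\theta+\widehat T\widehat V_{h+1}\},\qquad\widehat V_h(s)=\max_a\overline Q_h(s,a). \tag{4}$$

The output $\pi_h$ is greedy for $\overline Q_h$. This is [1, Eq. (9)] with the truncation at zero of [2], whose planning guarantee [1] invokes. We call the penalty *calibrated* if it equals

$$\Gamma(s,a)=6BC_\mu\sigma\sqrt{\rho/n(s,a)},$$

where $\Gamma(s,a)=+\infty$ if $n(s,a)=0$.

### 3.3 Theoretical Analysis

The following result is proved in Appendix B.

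**Theorem 1 (Performance guarantee).** *Let $0<\delta<1$, adopt the setting of Section 2, and fix either tuning. With probability at least $1-\delta$, for every initial state $\widetilde s$ and every penalty $E_\theta\ge\Gamma$,*

$$V_1^*(\widetilde s)-V_1^\pi(\widetilde s)\le2\sum_{h=1}^H\mathbb E_{\pi^*}[E_\theta(s_h,a_h)\mid s_1=\widetilde s]. \tag{5}$$

*In particular, the calibrated penalty and the tuning with smaller $\rho$ give*

$$V_1^*(\widetilde s)-V_1^\pi(\widetilde s)\le12BC_\mu\sigma\sqrt{\min\{d'L_2,\,kL_1\}}\;U. \tag{6}$$

*For the goal reward $r(s,a)=\mathbf 1\{s=g\}$ and every $0<\xi\le1$, it follows that*

$$V_1^*(\widetilde s)-V_1^\pi(\widetilde s)\le B\min\Big\{C_1\log(k/\xi)\sqrt{|\mathcal S|L_2},\;C_s\sigma\sqrt{kL_1}\Big\}\,U, \tag{7}$$

*where $C_1=18C_\mu C_\mu'$ and $C_s=12C_\mu$.*

At $\xi=0$ the first branch is infinite and (7) still holds. Up to absolute constants, $L_2$ and $L_1$ are the factors $\log(|\mathcal S||\mathcal A|/\delta)$ and $\log(dd'/\delta)$ that Step 5 of [1, Appendix B.3] shortens to $\log(1/\delta)$ under the sign $\lesssim$. Thus (7) with $B=1$ is (1) in the sense used there. Appendix A.1 compares the remaining conventions.

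By (6), the policy is $\xi$-optimal once every pair that $\pi^*$ can visit from $\widetilde s$ satisfies

$$n(s,a)\ge144\,B^2C_\mu^2\sigma^2H^2\min\{d'L_2,kL_1\}/\xi^2 .$$

## 4 Limits of the Guarantee

### 4.1 Instance Setting

Fix integers $m\ge1$ and $H\ge2$. There are three states $\widetilde s,g,f$ and $A=2^{m+2}$ actions. The states $g,f$ are absorbing, and $r(s,a)=\mathbf 1\{s=g\}$. In instance $j\in[A]$, action $j$ leads from $\widetilde s$ to $g$ with certainty. Every other action leads from $\widetilde s$ to $g$ or $f$ with equal probability. The sample counts are $n(\widetilde s,a)=m$ and $n(g,a)=n(f,a)=mH^2$, so $U\le2/\sqrt m$.

Take one-hot $\mu$. Take $\phi(s,a)=\mathbf e_s+\mathbf 1\{s=\widetilde s\}\mathbf e_a\in\mathbb R^{A+3}$, with coordinates indexed by states and actions. In the columns $(g,f)$, the rows $\widetilde s,g,f,j$ of $M$ are

$$(\tfrac12,\tfrac12),\quad(1,0),\quad(0,1),\quad(\tfrac12,-\tfrac12),$$

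and all other entries vanish. Hence $k=6$, and all of Assumptions 2 and 3 of [1] hold with $C_M=C_\phi=C_\mu'=1$ and $C_\mu=2$. The transition is a structural causal model: let the sign of an exogenous $\mathcal N(0,\tau^2)$ variable decide the fair coin, for any $\tau>0$.

**Proposition 1.** *For every learner, possibly randomized, there is an instance $j$ in which $V_1^*(\widetilde s)-V_1^\pi(\widetilde s)\ge(H-1)/4$ with probability at least $3/4$.*

The proof is in Appendix C.

### 4.2 Results Analysis

Take $\delta=1/2$ and $\xi=1$. Proposition 1 answers three questions.

- **RQ1: Can $\lesssim$ hide only constants?** No. Take $H=2$ and $m\to\infty$. The first branch makes the right side of (1) tend to zero, whatever $\sigma$ means, while the gap stays at least $1/4$.
- **RQ2: Can $B$ be omitted if reward accumulates at the goal?** No. Take $m=1$ and $H\to\infty$. All other factors in (7) stay bounded, while the gap is at least $B/4$ for $B=H-1$.
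- **RQ3: Can $\sigma$ be the scale of an arbitrary exogenous variable?** No. Reading $\sigma$ as $\tau$ and letting $\tau\to0$ sends the bound to zero without changing the MDP.

On this family $L_1$ and $L_2$ have order $m$, so (6) is $O(H)$. It matches Proposition 1 up to an absolute constant for all $m$ and $H$.

## 5 Related Works

**Pessimism in Offline RL.** Lemma 1 below is due to Jin, Yang and Wang [2]. We prove it by direct induction instead of through their three-term decomposition. Count-based penalties are standard in tabular problems [8, 9]. The three-state layout of Section 4 also appears in the lower bound of [2].

**Bilinear and Sparse MDPs.** Yang and Wang [3] introduced the bilinear model, the identity behind (2), and the use of Assumption 2 to pass from feature error to value error. Hao et al. [6] analyze sparse batch RL through restricted eigenvalues. Tran et al. [7] use prediction-norm bounds under single-policy coverage and explain why pointwise penalties can be too conservative there. That difficulty does not affect (1), which is already stated in pointwise counts. We know of no proof of (1) other than the argument in [1].

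**Penalized Least Squares.** That $\ell_0$ penalization predicts well for arbitrary designs is classical; see Bunea, Tsybakov and Wegkamp [4]. Step 2 below follows the textbook argument [5], with the Gaussian linearization used by Hsu, Kakade and Zhang [10] in place of a covering net. Step 3 is the usual leverage bound for least squares. Our contribution is the reduction of the guarantee to these elementary facts, together with the limits in Section 4.

## 6 Conclusion

The guarantee for BECAUSE follows from a bound on fitted values and one backward induction. Like the original analysis, ours concerns given features, an exact minimizer of (3), and a penalty that is a valid uncertainty bound. It does not show that the trained encoders or the energy network of the practical algorithm meet these conditions.

## Appendix A: Auxiliary Details

Nothing in this appendix is needed for the proof of Theorem 1.

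### A.1 Comparison of Conventions

| Item | Analysis in [1] | This paper |
|---|---|---|
| Model | Given features (Assumption 2) and a single core matrix | Same |
| Sampling | Conditionally independent (Proposition 1) | Same |
| Penalty | The uncertainty quantifier $\Gamma$ (Lemma 2) | Any $E_\theta\ge\Gamma$ |
| Tuning | Uses $k$ (Step 4) | Uses $k$ and $\sigma$, with explicit $\lambda$ |
| Noise | Additive Gaussian, in a scalar rewriting of the regression (Step 4) | Additive sub-Gaussian, in the regression (2) itself |
| Values | Takes $\lVert\widehat V\rVert_1\le1$ (Step 1) | $V_h^*\le B$, with truncation at zero |
| Design | Restricted eigenvalue condition (Step 4) | No condition |

If the normalization $\|\widehat V_h\|_1\le1$ of [1] is granted, Theorem 1 holds with $B=1$ and with no truncation in (4). Indeed, truncation and the bound on $V^*$ serve only to establish $\|\widehat V_{h+1}\|_\infty\le B$ in Lemma 1.

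### A.2 Data Collected by Rollouts

Dependent rollouts can be handled by subsampling, in the spirit of [9]. Fix quotas $n(s,a)$ in advance and keep the first $n(s,a)$ transitions from each pair. The rollouts can be generated by drawing an independent i.i.d. list of successors for each pair and reading it at successive visits. When all quotas are filled, the retained data are fixed-length prefixes of these lists. So the probability that the quotas are filled and the conclusion of Theorem 1 fails is at most $\delta$.

### A.3 A Tuning That Does Not Use $k$

Assumption 2 itself bounds $d'$. Let $w\sim\mathcal N(0,I_{d'})$. Choosing $v(s)=\operatorname{sign}\langle\mu(s),w\rangle$ gives $\sum_s|\langle\mu(s),w\rangle|\le C_\mu\|w\|_2$. Taking expectations gives $\sum_s\|\mu(s)\|_2\le\frac32C_\mu\sqrt{d'}$, since $\mathbb E|w_1|>2/3$. Hence

$$d'=\sum_s\mu(s)^\top K_\mu^{-1}\mu(s)\le\tfrac32C_\mu C_\mu'\sqrt{d'}.$$

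The dense tuning with its calibrated penalty therefore has gap at most $18BC_\mu^2C_\mu'\sigma\sqrt{L_2}\,U$. If $C_\mu,C_\mu'$ are universal and logarithms are suppressed, this single tuning gives both branches of (1), and Step 2 below can be skipped. We keep Step 2 because it covers substantial sparsity penalties and gives the logarithm $L_1$.

## Appendix B: Proof of Theorem 1

### B.1 Preliminary

**Lemma 1 (Pessimism [2]).** *Suppose that $|(\widehat T-T)v|\le E_\theta$ pointwise whenever $\|v\|_\infty\le B$. Then the policy defined by (4) satisfies (5).*

*Proof.* We show $0\le\widehat V_h\le V_h^\pi$ by backward induction. It is trivial at $H+1$. If it holds at $h+1$, then $\|\widehat V_{h+1}\|_\infty\le B$, so

$$r_h+T\widehat V_{h+1}-2E_\theta\;\le\;\overline Q_h\;\le\;r_h+T\widehat V_{h+1}.$$

Truncation preserves the upper bound because its right side is nonnegative. That right side is at most $Q_h^\pi$, and evaluating at $a=\pi_h(s)$ completes the induction.

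The lower bound gives

$$(V_h^*-\widehat V_h)(s)\le\mathbb E_{a\sim\pi_h^*(\cdot|s)}\big[2E_\theta(s,a)+T(V_{h+1}^*-\widehat V_{h+1})(s,a)\big].$$

Iterate over $h$ and use $\widehat V_1\le V_1^\pi$. ∎

### B.2 Proof of Theorem 1

The only statistical input is the next lemma, proved in Appendix B.3. Write $\Delta=\widehat M-M$.

**Lemma 2 (Fitted values).** *For either tuning, with probability at least $1-\delta$,*

$$n(s,a)\,\|\Delta^\top\phi(s,a)\|_2^2\le32\sigma^2\rho\qquad\text{for all }(s,a).$$

On this event, Cauchy–Schwarz and Assumption 2 give, for all $\|v\|_\infty\le B$,

$$|(\widehat T-T)v\,(s,a)|=\Big|\Big\langle\Delta^\top\phi(s,a),\sum_{s'}v(s')\mu(s')\Big\rangle\Big|\le BC_\mu\|\Delta^\top\phi(s,a)\|_2\le\Gamma(s,a).$$

Lemma 1 now yields (5), and hence (6).

For $k\ge2$, (7) follows from $d'\le|\mathcal S|$, $\sigma\le C_\mu'$ and $12\le18\log2\le18\log(k/\xi)$. For $k=1$, the distributions $T(\cdot|s,a)$ are all multiples of one vector, so they coincide. The goal reward does not depend on the action, so every policy is then optimal. ∎

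### B.3 Proof of Lemma 2

**Step 1: reducing to one column.** Let $X\in\mathbb R^{n\times d}$ have rows $\phi(s_i,a_i)^\top$. Problem (3) separates over columns. Its $j$-th column $\widehat M_j$ minimizes $\|Y_j-X\beta\|_2^2+\lambda\|\beta\|_0$ over $\beta$, where $Y_j=XM_j+e_j$ and $e_j=(\epsilon_{ij})_{i\le n}$. By independence,

$$\mathbb E\exp\langle x,e_j\rangle\le\exp(\sigma^2\|x\|_2^2/2)\qquad(x\in\mathbb R^n). \tag{8}$$

Put $z_j=X\Delta_j$. Unvisited pairs need no argument. For a visited pair, let $u_{s,a}\in\mathbb R^n$ be the indicator of its rows divided by $\sqrt{n(s,a)}$. This is a unit vector, and

$$n(s,a)\|\Delta^\top\phi(s,a)\|_2^2=\sum_{j=1}^{d'}\langle u_{s,a},z_j\rangle^2. \tag{9}$$

**Step 2: the sparse tuning.** For $J\subseteq[d]$, let $P_J$ be the orthogonal projection onto the span of the columns of $X$ indexed by $J$. With an independent $w\sim\mathcal N(0,I_n)$, (8) gives

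$$\mathbb E\exp\frac{\|P_Je_j\|_2^2}{4\sigma^2}=\mathbb E\exp\frac{\langle P_Jw,e_j\rangle}{\sqrt2\,\sigma}\le\mathbb E\exp\frac{\|P_Jw\|_2^2}{4}\le2^{|J|/2}.$$

By Markov's inequality,

$$\mathbb P\big(2\|P_Je_j\|_2^2>\lambda|J|\big)\le\big(\sqrt2\,e^{-L_1}\big)^{|J|}\le\Big(\frac{\delta}{2dd'}\Big)^{|J|}.$$

There are at most $d^t$ sets of size $t$, and $d'\sum_{t\ge1}(\delta/(2d'))^t\le\delta$. So with probability at least $1-\delta$, we have $2\|P_Je_j\|_2^2\le\lambda|J|$ for all $J$ and $j$.

On this event, let $J$ be the union of the supports of $M_j$ and $\widehat M_j$, and let $k_j,\widehat k_j$ be the sizes of these supports. Then $z_j=P_Jz_j$ and $|J|\le k_j+\widehat k_j$. Comparing the objective at $\widehat M_j$ and at $M_j$ gives

$$\begin{aligned}\|z_j\|_2^2&\le2\langle P_Je_j,z_j\rangle+\lambda(k_j-\widehat k_j)\\&\le\tfrac12\|z_j\|_2^2+2\|P_Je_j\|_2^2+\lambda(k_j-\widehat k_j)\\&\le\tfrac12\|z_j\|_2^2+2\lambda k_j.\end{aligned}$$

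Thus (9) is at most $\sum_j\|z_j\|_2^2\le4\lambda k=32\sigma^2kL_1$.

**Step 3: the dense tuning.** Let $P$ be the orthogonal projection onto the column space of $X$. Compare the objective at $\widehat M_j$ and at an ordinary least squares solution, which has at most $d$ nonzero entries. By Pythagoras,

$$\|z_j-Pe_j\|_2^2=\|X\widehat M_j-PY_j\|_2^2\le\lambda d\le8\sigma^2L_2.$$

Since $\|Pu_{s,a}\|_2\le1$, (8) and Chernoff's bound give $|\langle u_{s,a},Pe_j\rangle|\le\sigma\sqrt{2L_2}$ except with probability $2e^{-L_2}=\delta/(d'|\mathcal S||\mathcal A|)$. By a union bound, with probability at least $1-\delta$, all visited pairs and all $j$ satisfy $|\langle u_{s,a},z_j\rangle|\le3\sigma\sqrt{2L_2}$. Thus (9) is at most $18\sigma^2d'L_2$. ∎

## Appendix C: Proof of Proposition 1

Let $\mathbb P_j$ be the joint law of the data and the learner's randomness in instance $j$. Let $\mathbb P_0$ be this law when every action at $\widetilde s$ is a fair coin. The two laws differ only in $m$ coin flips, so $\mathbb P_j\le2^m\mathbb P_0$.

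The events $F_j=\{\pi_1(j|\widetilde s)>1/2\}$ are disjoint. Hence some $j$ has $\mathbb P_0(F_j)\le1/A$, and so $\mathbb P_j(F_j)\le1/4$. Outside $F_j$, the gap in instance $j$ is

$$\big(1-\pi_1(j|\widetilde s)\big)\frac{H-1}{2}\ge\frac{H-1}{4}.\qquad∎$$
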